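# Newton direction with cubic interpolation squares the error throughout the well of a cubic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-subproblem trust-region method of Tang and Yuan tries the unconstrained Newton step, but keeps cubic interpolation for failed trust-region steps. We ask what the interpolation achieves along the Newton direction itself. Let $f$ be a cubic polynomial in any number of variables, and start in a bounded component of $\{f<c\}$ on which the minimum is $f^*$. We show that the relative errors $\delta_k=(f(x_k)-f^*)/(c-f^*)$ satisfy $\delta_{k+1}\le\delta_k^2$ from the first iteration on, even where the Hessian is indefinite. The same inequality holds, with $\delta=1-e^{F^*-F}$, for Newton's method with exact line search on every function $F(x)=b^Tx-\ln p(x)$ with a real-zero polynomial $p$ and a unique minimizer. This class includes the logarithmic barrier functions of linear and semidefinite programming. For it the constant in the inequality is best possible, and the leading coefficient of the resulting iteration bound is within a factor of two of the best possible.

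**Mathematical subject classification:** Primary: 65K05; Secondary: 90C30, 90C51.

**Key words:** Newton direction, cubic interpolation, truncated conjugate gradient, real-zero polynomial, global quadratic convergence.

## 1 Introduction

We study the computation of a local minimizer of a smooth function $f$ on $\mathbb R^n$ from a point of the surrounding basin. If the basin is large, a trust-region method may spend many iterations enlarging its radius. For this reason Tang and Yuan [14] add a second subproblem, in which the quadratic model is minimized by conjugate gradients without a constraint. Their method discards the resulting step if it does not reduce $f$, and it stops the inner iteration at nonpositive curvature. Following [12], it also backtracks, with a factor obtained by cubic interpolation. It does so only along failed trust-region steps.

This leaves a natural question. *If the interpolation is applied to the direction of the unconstrained subproblem, from how much of the basin does the method converge, and how fast?* The first functions to examine are cubic polynomials, for which the interpolation is exact. Even for them the method of [14] can need arbitrarily many iterations from a moderate initial error (Example 4.1).

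We call a bounded connected component $W$ of $\{x:f(x)<c\}$ a *well of level $c$*. A strict local minimizer of a cubic lies in wells of all levels up to the lowest other critical value. Let $f^*=\min_Wf$. For cubics we prove that every step in a well satisfies

$$\frac{f(x_{k+1})-f^*}{c-f^*}\le\left(\frac{f(x_k)-f^*}{c-f^*}\right)^2. \tag{1.1}$$

No dimension, condition number or Lipschitz constant appears, and the method does not need to know $c$. If the conjugate gradient iteration is truncated, (1.1) holds with $f^*$ replaced by the least value attainable in $W$ along the Krylov subspace.

The reason is that $c-f$ is a real-zero polynomial. Our main theorem concerns all functions

$$F(x)=b^Tx-\ln p(x) \tag{1.2}$$

with a real-zero polynomial $p$ and a unique minimizer. It says that Newton's method with exact line search satisfies $\delta_{k+1}\le\delta_k^2$ from any point of the domain, where $\delta_k=1-e^{F^*-F(x_k)}$. Hence $F(x_k)-F^*\le\varepsilon$ as soon as

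$$k\ \ge\ \frac{F(x_0)-F^*}{\ln 2}+\log_2\ln\Big(1+\frac1\varepsilon\Big). \tag{1.3}$$

The functions (1.2) are self-concordant (Güler [6]). The theory of Nesterov and Nemirovskii [11] therefore gives a damped phase followed by a local quadratic phase. Ivanova and Hildebrand [8] showed that the usual damped step gives the best guaranteed decrease on the self-concordant class. For log-determinant functions with line search, Vandenberghe, Boyd and Wu [15] give the bound $11(F(x_0)-F^*)+\log_2\log_2(1/\varepsilon)$. In (1.3) the leading coefficient is $1/\ln2<1.45$, and we show that it cannot be below $0.75$. We know of no earlier estimate in which a single quadratic recursion holds on the whole domain. Such an estimate does not follow from self-concordance (Example 4.4).

The closest earlier results concern the limit $\delta\to1$ for polyhedra. Karmarkar's method is Newton's method for a barrier on an unbounded polyhedron [3]. Anstreicher [2] and McDiarmid [10] found that its worst-case decrease with exact line search is about $0.72$. This is slightly more than the value $\ln2$ that our inequality gives in that limit. For general strongly convex functions, the known rates of Newton's method with exact line search depend on the condition number [13].

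Local minimizers of cubics can also be found by semidefinite programming (Ahmadi and Zhang [1]), or by path following with an iteration bound proportional to $\sqrt n$ [16]. Those methods do not assume a starting point in a well. We do assume one, and obtain a bound independent of $n$. Throughout, arithmetic is exact and only outer iterations are counted.

Section 2 describes the algorithm, and Section 3 proves the estimates. Section 4 examines their sharpness, and Section 5 concludes.

## 2 The algorithm

A real polynomial $p$ is *real-zero at $a$* if $p(a)>0$ and, for every $v$, the polynomial $t\mapsto p(a+tv)$ has no nonreal zeros. Examples are products of affine functions that are positive at $a$, and determinants of affine symmetric matrix functions that are positive definite at $a$. Let $\Omega$ be the component of $\{p>0\}$ that contains $a$. We use two published results.

**(G)** (Gårding [4]; see also [7].) The set $\Omega$ is convex, and $p$ is real-zero at each of its points.

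**(HV)** (Helton and Vinnikov [7]; see also [9].) Let $u$ be a polynomial in two variables of degree at most $m$, real-zero at the origin, with $u(0,0)=1$. Then $u(\alpha,\beta)=\det(I+\alpha A+\beta B)$ for some real symmetric $m\times m$ matrices $A$ and $B$.

We consider the function (1.2) on $\Omega$, and set it to $+\infty$ elsewhere. For $x\in\Omega$ we can write $p(x+tv)=p(x)\prod_i(1+t\mu_i)$ with real $\mu_i$, and then $v^T\nabla^2F(x)v=\sum_i\mu_i^2$. So $F$ is closed and convex.

If this sum vanishes for some $v\ne0$, then $F$ is finite and affine on a whole line. That is impossible if $F$ has bounded level sets, which is the case when $\Omega$ is bounded or $F$ has a unique minimizer. In both cases $\nabla^2F$ is therefore positive definite on $\Omega$.

The next observation is classical in the geometry of cubic curves and surfaces. We write $g=\nabla f$ and $H=\nabla^2f$.

**Lemma 2.1.** *Let $f$ be a polynomial of degree at most three, and let $W$ be a well of level $c$. Then $p=c-f$ is real-zero at every point of $W$. The well is convex and contains exactly one critical point $x^*$, which minimizes $f$ on $W$. At every other point of $W$, the matrix $H$ is positive definite on the hyperplane $g^\perp$.*

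*Proof.* A line through a point of $W$ leaves $W$ in both directions. So the restriction of $p$ to it has two real zeros. Since its degree is at most three, all its zeros are real. Thus $F=-\ln p$ is strictly convex on the convex set $W$ and tends to infinity at the boundary. The remaining claims follow from

$$\nabla F=\frac gp,\qquad \nabla^2F=\frac Hp+\frac{gg^T}{p^2}. \tag{2.1}$$

□

Wells reach up to the lowest saddle. To see this, let $f$ have degree three and a strict local minimizer. The Hessian there is positive definite [1, Corollary 3.4]. In suitable affine coordinates, $f=f^*+\frac12\|x\|^2-\frac13T(x)$ with a cubic form $T$. Let $\gamma=T(u)>0$ be the maximum of $T$ on the unit sphere, and put $c^*=f^*+1/(6\gamma^2)$.

Then $f\ge c^*$ on the sphere of radius $1/\gamma$, while $f\le c^*$ on the ray through $u$. So the minimizer lies in a well of level $c$ exactly when $f^*<c\le c^*$. The point $u/\gamma$ is critical with value $c^*$. Every critical point $x\ne0$ satisfies $\|x\|^2=T(x)\le\gamma\|x\|^3$, and hence $f(x)=f^*+\|x\|^2/6\ge c^*$.

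In a well, $H$ may have a negative eigenvalue, so the unconstrained quadratic model may have no minimizer. By Lemma 2.1, however, the problem

$$\min\ \{\,d^THd:\ d\in V,\ g^Td=-\|g\|^2\,\} \tag{2.2}$$

has a unique solution for every subspace $V$ that contains $g\ne0$. If $V=\mathbb R^n$ and $H$ is nonsingular, the solution is parallel to $H^{-1}g$.

To solve (2.2) we apply conjugate gradients on the constraint hyperplane, starting from $d=-g$. Lemma 2.1 shows that only positive curvature is met. After $j$ inner iterations we have the solution for $V=\operatorname{span}\{g,Hg,\dots,H^jg\}$. If the iteration is not truncated, we reach the solution for $V=\mathbb R^n$.

**Algorithm 2.2** (Newton direction with cubic interpolation)

**Step 1** *Initialization.* A point $x_0$ is given. Set $k:=0$.

**Step 2** *Direction.* If $g_k=0$, stop. Otherwise let $d_k$ solve (2.2) at $x_k$ for a subspace $V_k$ that contains $g_k$.

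**Step 3** *Interpolation.* Compute

$$a_1=g_k^Td_k,\qquad a_2=\tfrac12d_k^TH_kd_k,\qquad a_3=f(x_k+d_k)-f(x_k)-a_1-a_2,$$

$$\alpha_k=\frac{-a_1}{a_2+\sqrt{a_2^2-3a_1a_3}}. \tag{2.3}$$

**Step 4** *Update.* Set $x_{k+1}:=x_k+\alpha_kd_k$ and $k:=k+1$, and go to Step 2.

Formula (2.3) is the one used for backtracking in [14]. Here it is not safeguarded, and it may exceed one.

For a function (1.2) with positive definite Hessian, the *Newton step in $V$* at $x$ is the vector $d\in V$ with

$$v^T\big(\nabla^2F(x)d+\nabla F(x)\big)=0\qquad\text{for all }v\in V. \tag{2.4}$$

The following lemma is a case of the well-known invariance of the Newton line under increasing transformations of the objective, which underlies, for example, the method of [5].

**Lemma 2.3.** *In the setting of Lemma 2.1, let $x_k\in W$ and $g_k\ne0$. Then $d_k$ is a positive multiple of the Newton step in $V_k$ for $F=-\ln(c-f)$. Formula (2.3) is well defined, and $x_{k+1}$ minimizes $F$ on $W\cap(x_k+\mathbb Rd_k)$.*

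*Proof.* By (2.1), $d_k$ also minimizes $d^T\nabla^2Fd$ under the constraints of (2.2). So $\nabla^2Fd_k+\zeta\nabla F$ is orthogonal to $V_k$ for some $\zeta$. Multiplication by $d_k$ shows that $\zeta>0$.

We have $f(x_k+\alpha d_k)=f(x_k)+a_1\alpha+a_2\alpha^2+a_3\alpha^3$ with $a_1<0$. Since $F$ is strictly convex on the chord, its minimizer there is the least positive zero of $a_1+2a_2\alpha+3a_3\alpha^2$. The reciprocal of this zero is the largest root of $a_1z^2+2a_2z+3a_3$, which gives (2.3). □

## 3 Convergence

The analysis rests on an inequality for real numbers. For $\mu\in\mathbb R^m$ define

$$\Psi(t,\mu)=\sum_{i=1}^m\big[\ln(1+t\mu_i)+t(\mu_i^2-\mu_i)\big],$$

$$\Gamma(\mu)=\sup_te^{\Psi(t,\mu)},\qquad R(\mu)=\prod_{i=1}^m\max\{1-\mu_i,0\}\,e^{\mu_i}.$$

The supremum is taken over all $t\ge0$ with $1+t\mu_i>0$ for every $i$, and it may be infinite. We also write $\omega(z)=z-1-\ln z\ge0$.

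Let $\lambda=\|\mu\|>0$. For $t\lambda<1$, the power series of the logarithm gives

$$\ln(1+t\mu_i)-t\mu_i\ge\frac{\mu_i^2}{\lambda^2}\big(t\lambda+\ln(1-t\lambda)\big).$$

The choice $t=1/(1+\lambda)$ then yields the standard bound

$$\ln\Gamma(\mu)\ge\lambda-\ln(1+\lambda). \tag{3.1}$$

**Lemma 3.1.** *For every $\mu\in\mathbb R^m$ we have $\Gamma(\mu)+R(\mu)\ge2$.*

*Proof.* Put $q_i=t/(1+t\mu_i)$. Differentiation gives

$$\frac{\partial\Psi}{\partial t}=\sum_i\mu_i^2(1-q_i),\qquad \frac{\partial\Psi}{\partial\mu_i}=t\mu_i(2-q_i). \tag{3.2}$$

The second derivative formula is nonnegative for $\mu_i\ge1$. So replacing an entry $\mu_i>1$ by $1$ does not increase $\Gamma$, and it leaves $R=0$. It is therefore enough to work on $(-\infty,1]^m$.

Suppose that the lemma is false. The function $\Gamma+R$ is lower semicontinuous, and it is coercive by (3.1). So it has a minimizer $\mu$ on $(-\infty,1]^m$ with value less than $2$. Since the value at the origin is $2$, we have $\mu\ne0$. Zero entries affect neither $\Gamma$ nor $R$. We delete them and assume that all $\mu_i\ne0$.

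*Optimality conditions.* Since $\Gamma(1,\dots,1)=\infty$, either some $\mu_i$ is negative or $\sum_i(\mu_i^2-\mu_i)<0$. In both cases $\Psi\to-\infty$ at the right end of the range of $t$. Also, $\Psi$ has a negative second derivative in $t$ and a positive first derivative at $t=0$. So the supremum is attained at a unique $t>0$, and

$$\sum_i\mu_i^2(1-q_i)=0. \tag{3.3}$$

By the implicit function theorem, $\Gamma$ is smooth near $\mu$, with $\partial\Gamma/\partial\mu_i=\Gamma t\mu_i(2-q_i)$. On $(-\infty,1]^m$ we have $\partial R/\partial\mu_i=-\mu_iR_i$, where

$$R_i=e^{\mu_i}\prod_{j\ne i}(1-\mu_j)e^{\mu_j}.$$

The minimality of $\mu$ therefore gives

$$\Gamma t(2-q_i)\le R_i,\qquad\text{with equality if }\mu_i<1. \tag{3.4}$$

Let $\sigma=1/t$, so that $\mu_i=1/q_i-\sigma$. By (3.3) we may replace $\sum_it\mu_i^2$ by $\sum_it\mu_i^2q_i$ in $\Psi$. Since $t\mu_i^2q_i-t\mu_i=\sigma q_i-1$ and $1+t\mu_i=1/(\sigma q_i)$, we obtain

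$$\ln\Gamma=\sum_i\omega(\sigma q_i). \tag{3.5}$$

*Reduction to two values.* Multiplying (3.4) by $1-\mu_i$ gives $t(1-\mu_i)(2-q_i)=R/\Gamma$ for every $i$. Both sides vanish if $\mu_i=1$. Hence each $q_i$ solves the quadratic equation

$$\big((1+\sigma)q-1\big)(2-q)=\frac{\sigma R}{\Gamma}\,q,$$

whose roots have the product $P=2/(1+\sigma)$.

If all $q_i$ are equal, then they equal $1$ by (3.3), and $\mu_i=1-\sigma$. In that case $\ln R=-m\,\omega(\sigma)=-\ln\Gamma$, so $\Gamma+R\ge2$, contrary to our assumption. Thus the $q_i$ take exactly two values, and by (3.3) these lie on opposite sides of $1$. After renumbering,

$$q_1=1-\alpha,\qquad q_2=1+\beta,\qquad \alpha,\beta>0,\qquad q_1q_2=P.$$

Since $\mu_2<\mu_1\le1$, equality holds in (3.4) for $i=2$. As $R_2\ge0$, this gives $\beta\le1$.

Put $h=(\beta-\alpha)/2$ and $E=\sum_{i\ge3}\omega(\sigma q_i)$. Then

$$1-\mu_2=\frac{2-q_1}{P},\qquad \mu_1+\mu_2=(1+h)(1+\sigma)-2\sigma,$$

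and (3.5) becomes

$$\ln\Gamma=2\sigma(1+h)-2-2\ln\sigma-\ln P+E.$$

Every factor $(1-\mu_j)e^{\mu_j}$ lies in $[0,1]$. So (3.4) with $i=1$ gives

$$\Gamma t(2-q_1)\le e^{\mu_1+\mu_2}\,\frac{2-q_1}{P}.$$

We cancel $2-q_1>0$, take logarithms and substitute. The result is

$$(\sigma-1)(3+h)-3\ln\sigma+E\le0. \tag{3.6}$$

We show that (3.6) is impossible. Note that $1+h=(q_1+q_2)/2>\sqrt P$.

*Case 1: $\sigma>1$.* Then $1+h>\sqrt P>1/\sigma$. So the left side of (3.6) exceeds

$$(\sigma-1)(2+1/\sigma)-3\ln\sigma.$$

This function vanishes at $\sigma=1$, and its derivative $(2\sigma-1)(\sigma-1)/\sigma^2$ is positive for $\sigma>1$. This contradicts (3.6).

In the remaining cases $u=1-\sigma\in[0,1)$. Then $P\ge1$ and $0<h<\beta/2$. Since $\omega(1-u)\ge u^2/2$, inequality (3.6) gives $E+\frac32u^2\le uh$. Consequently

$$u\le\tfrac23h<\frac\beta3,\qquad E\le\frac{h^2}6<\frac{\beta^2}{24}. \tag{3.7}$$

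*Case 2: $\sigma\le1$ and $m\ge3$.* Then $E$ contains a term $\omega(\sigma q_1)$ or $\omega(\sigma q_2)$. Since $\sigma P\le1$ and $\beta\le1$, we have

$$\sigma q_1=\frac{\sigma P}{1+\beta}\le1-\frac\beta2,\qquad \sigma q_2\ge\Big(1-\frac\beta3\Big)(1+\beta)\ge1+\frac\beta3.$$

Hence $\omega(\sigma q_1)\ge\beta^2/8$. Using $\omega(1+z)\ge z^2/2-z^3/3$ for $z\ge0$, we also get $\omega(\sigma q_2)\ge7\beta^2/162$. Both bounds exceed $\beta^2/24$, which contradicts (3.7).

*Case 3: $\sigma\le1$ and $m=2$.* Put $w=P-1=u/(2-u)$, so that $0\le w\le u<1$. From $q_1q_2=P$ and $\sigma P=1-w$ we obtain

$$2h=w+\alpha\beta,\qquad P\mu_1=w+\beta,\qquad P\mu_2=w-\alpha.$$

Equation (3.3) now reads $\alpha(w+\beta)^2=\beta(w-\alpha)^2$, that is,

$$(\beta-\alpha)(w^2-\alpha\beta)=4w\alpha\beta.$$

Since $\beta-\alpha=2h>0$, it follows that $\alpha\beta\le w^2$. Therefore $0<h\le(w+w^2)/2\le u$. This contradicts $u\le\frac23h$ and completes the proof. □

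We can now prove the main theorem. The lower bound for $F(y)$ in its proof is the usual dual bound obtained from a Newton step (see [15]). The result (HV) makes it available for all real-zero polynomials.

**Theorem 3.2.** *Let $F$ have the form (1.2) with $p$ real-zero, and suppose that $F$ has a unique minimizer in $\Omega$, with value $F^*$. Let $x\in\Omega$, let $d$ be the Newton step at $x$ in a subspace $V$, and let $x_+$ minimize $F$ on $x+\mathbb Rd$. Then*

$$e^{F(x)-F(x_+)}+e^{F(y)-F(x)}\ge2\qquad\text{for all }y\in\Omega\cap(x+V). \tag{3.8}$$

*In particular, if $V=\mathbb R^n$ and $\delta(x)=1-e^{F^*-F(x)}$, then*

$$\delta(x_+)\le\delta(x)^2. \tag{3.9}$$

*Proof.* Let $v=y-x$ and $m\ge\deg p$. By (G) and (HV),

$$p(x+\alpha d+\beta v)=p(x)\det(I+\alpha A+\beta B)$$

with symmetric $m\times m$ matrices $A$ and $B$. Differentiation at $\alpha=\beta=0$ gives

$$\nabla F^Td=b^Td-\operatorname{tr}A,\qquad \nabla F^Tv=b^Tv-\operatorname{tr}B,$$

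$$d^T\nabla^2Fd=\operatorname{tr}A^2,\qquad v^T\nabla^2Fd=\operatorname{tr}AB.$$

Both $d$ and $v$ belong to $V$. With $Z=I-A$, condition (2.4) therefore yields

$$b^Td=\operatorname{tr}(A-A^2),\qquad b^Tv=\operatorname{tr}ZB. \tag{3.10}$$

Let $\mu$ be the vector of eigenvalues of $A$. The point $x+td$ lies in $\Omega$ exactly when all $1+t\mu_i>0$. In that case $F(x)-F(x+td)=\Psi(t,\mu)$ by (3.10). Hence

$$e^{F(x)-F(x_+)}\ge\Gamma(\mu).$$

Next we show that $e^{F(y)-F(x)}\ge R(\mu)$. This is trivial if some $\mu_i\ge1$. Otherwise $Z$ is positive definite. So is $X=I+B$, because the segment from $x$ to $y$ lies in $\Omega$. The eigenvalues of $ZX$ are then positive, and so $\operatorname{tr}ZX-\ln\det ZX\ge m$. Using (3.10) we get

$$F(y)-F(x)=\operatorname{tr}ZX-\operatorname{tr}Z-\ln\det X\ge m-\operatorname{tr}Z+\ln\det Z=\ln R(\mu).$$

Lemma 3.1 now gives (3.8).

If $V=\mathbb R^n$, we take for $y$ the minimizer of $F$. Then

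$$e^{F(x)-F(x_+)}\ge1+\delta(x). \tag{3.11}$$

Multiplication by $1-\delta(x)$ gives $1-\delta(x_+)\ge1-\delta(x)^2$. □

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, Newton's method with exact line search satisfies $\delta(x_k)\le\delta(x_0)^{2^k}$ for every $x_0\in\Omega$. Moreover, $F(x_k)-F^*\le\varepsilon$ whenever (1.3) holds.*

*Proof.* The first claim follows from (3.9). Since $\delta(x_0)\le\exp(-e^{F^*-F(x_0)})$, condition (1.3) gives $\delta(x_k)\le\varepsilon/(1+\varepsilon)$. Hence $F(x_k)-F^*\le\ln(1+\varepsilon)\le\varepsilon$. □

We return to the question of Section 1.

**Theorem 3.4.** *Let $f$ be a polynomial of degree at most three, let $W$ be a well of level $c$, and let $x_0\in W$. Then Algorithm 2.2 is well defined, and its iterates stay in $W$. Write $f_k=f(x_k)$ and $f^*=\min_Wf$. At every iteration,*

$$f_{k+1}-f(y)\le\frac{(f_k-f(y))^2}{c-f(y)}\qquad\text{for all }y\in W\cap(x_k+V_k). \tag{3.12}$$

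*If $V_k=\mathbb R^n$ for all $k$, then the errors $\delta_k=(f_k-f^*)/(c-f^*)$ satisfy $\delta_{k+1}\le\delta_k^2$. For $0<\varepsilon<1$ we then have $\delta_k\le\varepsilon$ as soon as*

$$k\ge\log_2\frac1{1-\delta_0}+\log_2\ln\frac1\varepsilon. \tag{3.13}$$

*In this case we also have the a posteriori estimate*

$$\frac{f_{k+1}-f^*}{f_0-f^*}\le\left(\frac{f_k-f_{k+1}}{f_0-f_k}\right)^2\qquad(k\ge1). \tag{3.14}$$

*Proof.* By Lemmas 2.1 and 2.3, Theorem 3.2 applies to $F=-\ln(c-f)$. Inequality (3.8) reads

$$\frac{c-f_{k+1}}{c-f_k}+\frac{c-f_k}{c-f(y)}\ge2,$$

which is equivalent to (3.12). Taking $y=x^*$ gives $\delta_{k+1}\le\delta_k^2$. Hence $\delta_k\le\exp(-2^k(1-\delta_0))$, which proves (3.13).

By (3.11) we have $\delta_k\le(f_k-f_{k+1})/(c-f_k)$. Therefore

$$\frac{f_{k+1}-f^*}{c-f^*}\le\left(\frac{f_k-f_{k+1}}{c-f_k}\right)^2.$$

For each $c'\in(f_0,c]$, the convex set $W\cap\{f<c'\}$ is a well that contains $x_0$ and $x^*$, and the iterates do not depend on the level. So the last inequality holds with $c'$ in place of $c$. Letting $c'\downarrow f_0$ gives (3.14). □

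The method of [14] stops its inner iteration when the last decrease is small compared with the total decrease. By (3.14), the same kind of test is a rigorous stopping rule for the outer iteration of Algorithm 2.2 with $V_k=\mathbb R^n$ in a cubic well.

## 4 Examples and sharpness

In this section the Newton direction is computed without truncation. We first show that the method of [14] admits no bound like (3.13).

**Example 4.1.** Let $f(x)=x^2/2-x^3/(3L)$ with $L$ large. The interval $(-L/2,L)$ is a well of level $L^2/6$. The function may be altered outside $[-3L,L]$ to meet the standing assumptions of [14]. Take $x_0=0.45L$, so that $\delta_0<0.43$.

For $0.4L\le x\le0.45L$ we have $f''(x)>0$. The Newton point is $-x^2/(L-2x)\le-0.8L$, where $f>L^2/6$. So every unconstrained step from this interval is rejected. With the parameters of [14], the radius starts at $1$ and at most doubles in each iteration. Hence $x_k\ge0.4L$ and $\delta_k>1/3$ for all $k\le\log_2(L/20)$. Algorithm 2.2 reaches the minimizer in one step.

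Next we determine the best constant in (3.9) near the minimizer.

**Theorem 4.2.** *In Theorem 3.2, let $V=\mathbb R^n$, $b=0$ and $\deg p\le m$, where $m\ge2$. Then*

$$\delta(x_+)\le\Big(1-\frac2m+C\sqrt{\delta(x)}\Big)\delta(x)^2$$

*with an absolute constant $C$, and $1-2/m$ cannot be replaced by a smaller number. Thus the best asymptotic constant is $1/3$ for cubic wells, and no constant below $1$ is valid in (3.9) for all degrees.*

*Proof.* By (3.9) we may assume that $\delta=\delta(x)$ is small. We use the notation of the proof of Theorem 3.2, with $y$ the minimizer and $\lambda=\|\mu\|$. Since $\ln\Gamma\le F(x)-F^*$, inequality (3.1) gives $\lambda^2\le2\delta(1+O(\sqrt\delta))$. In particular $Z$ is positive definite.

As $b=0$, relation (3.10) gives $\operatorname{tr}A=\lambda^2$ and $\operatorname{tr}ZX=m-\lambda^2$. The inequality of arithmetic and geometric means yields

$$\ln\det ZX\le m\ln(1-\lambda^2/m)\le-\lambda^2-\frac{\lambda^4}{2m}.$$

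Therefore

$$F(x)-F^*=\ln\det X\le\sum_i\omega(1-\mu_i)-\frac{\lambda^4}{2m}.$$

Define $\nu_i$ by $1-\nu_i=(1-\mu_i)(1+t\mu_i)$. Subtracting $\Psi(t,\mu)$ from the last inequality gives

$$\delta(x_+)\le F(x+td)-F^*\le\sum_i\omega(1-\nu_i)-\frac{\lambda^4}{2m}.$$

Choose $t=1+\bar\mu$, where $\bar\mu$ is the mean of the largest and the smallest $\mu_i$. Then $|\mu_i-\bar\mu|\le\lambda/\sqrt2$ and $\nu_i=\mu_i(\mu_i-\bar\mu+\bar\mu\mu_i)$. So $\|\nu\|\le\lambda^2/\sqrt2+\lambda^3$, and

$$\delta(x_+)\le\Big(\frac14-\frac1{2m}\Big)\lambda^4+O(\lambda^5).$$

This proves the bound.

For sharpness, take $p=x_1\cdots x_m$ on the simplex $\{x>0:\sum_ix_i=m\}$. The minimizer of $F$ is the vector $\mathbf 1$ of ones. At $x=\mathbf 1+a(e_1-e_2)$ we have $\delta=a^2$. The Newton step is $d_i=x_i-\zeta x_i^2$ with $\zeta=m/(m+2a^2)$. Hence

$$d=-a(e_1-e_2)+O(a^2),\qquad x+d=\mathbf 1+a^2w+O(a^3),\qquad w=\tfrac2m\mathbf 1-e_1-e_2.$$

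The vector $w$ is orthogonal to $e_1-e_2$, and $\|w\|^2=2-4/m$. So the search line passes $\mathbf 1$ at distance $a^2\|w\|+O(a^3)$. Near $\mathbf 1$ we have $\delta(z)=(\frac12+o(1))\|z-\mathbf 1\|^2$ on the simplex. Thus $\delta(x_+)/\delta(x)^2\to1-2/m$ as $a\to0$. □

The first terms of (1.3) and (3.13) are needed even for one fixed cubic in two variables.

**Theorem 4.3.** *Let $f(\xi,y)=-y\big((1-y)^2-\xi^2\big)$, and consider the well $\{0<y<1-|\xi|\}$ of level $0$. For every $\vartheta>2+\sqrt3$ there are a constant $C_\vartheta$ and starting points with $\delta_0$ arbitrarily close to $1$ such that Algorithm 2.2 gives*

$$\delta_k\ge\frac34\qquad\text{for all }k\le\log_\vartheta\frac1{1-\delta_0}-C_\vartheta.$$

*Hence the coefficient $1/\ln2$ in (1.3) cannot be reduced below $1/\ln(2+\sqrt3)>0.75$.*

*Proof.* Here $f^*=-4/27$, so $1-\delta=-27f/4\le27y/4$. At a point $(\xi,y)$ we rescale the second coordinate by $y$. Newton's method with exact line search is invariant under this change. The step becomes a step from $(\xi,1)$ for the function

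$$-\ln Y-\ln\big((1-yY)^2-X^2\big).$$

Denote its result by $(\xi_+,Y_+)$, so that the next iterate is $(\xi_+,yY_+)$.

Let $y=0$ and $0<\xi<1$. The Newton step is $(-a,1)$ with $a=\xi(1-\xi^2)/(1+\xi^2)$. The search line is $Y=(s-X)/a$, where $s=2\xi/(1+\xi^2)$. Maximizing $(s-X)(1-X^2)$ along it gives

$$\xi_+=-\tau(\xi),\qquad \tau(\xi)=\frac{\sqrt{s^2+3}-s}3.$$

Since $|ds/d\xi|\le2$, we have $|\tau'|\le2/3$. The fixed point $\bar\xi$ of $\tau$ solves $3\xi^4+6\xi^2-1=0$, so $\bar\xi^2=2/\sqrt3-1$. There

$$Y_+=\frac{3+\bar\xi^2}{1-\bar\xi^2}=2+\sqrt3.$$

By the implicit function theorem, $(\xi_+,Y_+)$ is continuous in $(\xi,y)$ near $(\bar\xi,0)$. The problem is symmetric in $\xi$. So there are a compact interval $J$ centred at $\bar\xi$ and a number $\bar y\in(0,1/27]$ with the following property: if $|\xi|\in J$ and $0<y\le\bar y$, then $|\xi_+|\in J$ and $Y_+\le\vartheta$.

Start at $(\bar\xi,y_0)$ with $y_0$ small, so that $y_0\le1-\delta_0\le27y_0/4$. By induction, $y_k\le\vartheta^ky_0\le\bar y$ as long as $\vartheta^k(1-\delta_0)\le\bar y$. For these $k$ we have $\delta_k\ge3/4$. The last claim follows because $F(x_0)-F^*=-\ln(1-\delta_0)$. □

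Finally, the assumptions cannot be relaxed in the two obvious directions.

**Example 4.4.** (a) Inequality (1.1) fails for quartics, even convex ones. The function $f=x_1^2+x_2^4$ has wells of all positive levels. Letting $c\to\infty$ in (1.1) would force termination in one step. But the Newton line through $(1,1)$ has direction $(3,1)$ and misses the origin.

(b) Inequality (3.9) fails for self-concordant functions. Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put

$$F(z)=\tfrac12|z|^2-0.3\,\chi\big(\eta\ln(|z|/r_0)\big)\operatorname{Re}z^3.$$

Then $\nabla^2F=I+O(r_0)$ and $|D^3F[v,v,v]|\le(1.8+O(\eta))|v|^3$ everywhere. So $F$ is self-concordant when $\eta$ and $r_0$ are small. As $r\to0$, the Newton line through $z=ir$ passes the minimizer $0$ at distance $0.9r^2+O(r^3)$. Hence $\delta(z_+)/\delta(z)^2\to1.62$.

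## 5 Conclusions

Cubic interpolation along the Newton direction finds the local minimizer of a cubic from every point of its well, up to the level of the lowest saddle. The relative error obeys $\delta_{k+1}\le\delta_k^2$ throughout, and negative curvature in the well is no obstacle. With exact line search the same recursion holds for all logarithmic barrier functions of real-zero polynomials, with or without a linear term, that have a unique minimizer. For these functions it replaces the two-phase analysis of Newton's method by one inequality with a best possible constant.

Two questions remain. The best coefficient in (1.3) lies between $1/\ln(2+\sqrt3)$ and $1/\ln2$, and we have not determined it. Also, (3.12) compares a truncated step with the best point along its Krylov subspace, but it does not say how many inner iterations are needed.
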